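# Nonlinear Shrinkage of Multivariate Nonparametric Density Estimators under Weak Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonparametric density estimator $\hat f_n$ on $\mathbb R^K$ that is too noisy to be consistent can be improved by mixing it with a parametric fit $\hat g$. Sancetta (2013) compared such a mixture with the best linear mixture. This paper replaces that benchmark by the best function $\phi(\hat g,\hat f_n)$, chosen with knowledge of the density and the sample among all $L$-Lipschitz functions that vanish at the origin. Here $\hat f_n$ is a sample average with nonrandom smoothing, and $\hat g$ is either a regular root-$n$ parametric fit or any estimator computed from a third of the data. Under square integrability and bounded second moments, the excess integrated square error is $O_p(Ln^{-1/2}\ln^2n)$ in any dimension. The density need not be smooth or bounded, and $\hat f_n$ need not be consistent. For fixed $L\ge2$, the rate is minimax up to the logarithmic factor. With a penalty of slightly larger order, which then becomes the remainder, the estimator is also at least as accurate as a given data driven linear mixture, with probability tending to one. In an example with a Gaussian kernel, it is consistent although the best linear mixture is not.

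**Key words:** Cross-Validation, Integrated Square Error, Kolmogorov Asymptotics, Nonlinear Shrinkage, Oracle Inequality.

**Mathematics Subject Classifications:** 62G07, 62G20, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent identically distributed (iid) observations from a density $f$ on $\mathbb R^K$, and let $\hat f_n$ be a nonparametric estimator of $f$. When $K$ is large, few observations contribute to $\hat f_n$ at any given point. For a kernel estimator with bandwidth $h$, this is modelled by keeping $nh^K$ bounded, so that the estimation error does not vanish.

Sancetta (2013) studied the mixture of $\hat f_n$ with a fitted parametric density $g_{\hat\theta}$ in this setting. Such mixtures go back to Olkin and Spiegelman (1987). His Theorem 1 states that a cross-validated weight $\hat\alpha$ satisfies, in probability,

$$
\|\hat\alpha g_{\hat\theta}+(1-\hat\alpha)\hat f_n-f\|_{2,\lambda}\le\min_{\alpha\in[0,1]}\|\alpha g_{\theta_0}+(1-\alpha)\hat f_n-f\|_{2,\lambda}+C\big(1+\|\hat f_n-f\|_{2,\lambda}\big)\sqrt{\zeta_n/n},\tag{1}
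$$

where $\theta_0$ is the pseudo true parameter and $\zeta_n$ is a variance term recalled in Section 2. If $\hat f_n$ is inconsistent and the model is misspecified, the first term on the right usually stays away from zero. A smaller remainder then brings only a second order gain. A first order gain requires a better benchmark.

The benchmark used here is the best Lipschitz function of the two estimators. It allows the amount of shrinkage to depend on their values. For covariance matrices, an analogous step leads from the linear shrinkage of Ledoit and Wolf (2004) to the nonlinear shrinkage of Ledoit and Wolf (2012).

Under second moment conditions, Theorem 1 below shows that this benchmark can be attained. In the setting of (1), with one further bound on a mean, the remainder in integrated square error (ISE) is of order $\sqrt{\zeta_n/n}\,\ln^2n$ for a fixed Lipschitz constant (Corollary 1). When the errors are of order one, this is the remainder of (1) up to the logarithm. If a penalty of larger order than this remainder is used, then with probability tending to one the ISE is also no larger than that of a chosen linear mixture. The estimator therefore inherits (1), and any sharper bound in probability for the chosen weight. Section 3 shows that the gain can be of first order and that the power of $n$ cannot be improved.

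There are three closely related lines of work.

- Rigollet and Tsybakov (2007) and Bellec (2017) give oracle inequalities with leading constant one for the aggregation of density estimators. Their benchmarks are the best single estimator or the best convex or linear combination. The estimators being combined are fixed or computed from a separate part of the sample.
- Cholaquidis et al. (2021), following Biau et al. (2016), introduced a nonlinear combination of density estimators and compared it with the best function of these estimators. They split the sample. They show that their remainder vanishes, without a rate, for a bounded density and consistent, equicontinuous estimators.
- For discrete data, learning the best function of a count is the problem of Good (1953) and Robbins (1956). Orlitsky and Suresh (2015) and Han et al. (2025) give nearly optimal regret bounds under Kullback–Leibler loss. Jana et al. (2023) minimise an empirical risk over monotone rules in the Poisson model. These results concern counts in disjoint cells and do not cover overlapping kernels.

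In the present paper the benchmark uses $\hat f_n$ computed from the whole sample, the kernel is arbitrary, and the best rule may depend on the sample. The difficulty is to estimate the ISE of all rules at once. The uniform error of the leave one out criterion can be of order at least $n^{-1/3}$ (Proposition 3), so we correct this criterion in the Fourier domain.

The following notation is used. The law of $X_1$ is $P$, the Lebesgue measure is $\lambda$, and $\|\cdot\|_{r,P}$ and $\|\cdot\|_{r,\lambda}$ are the corresponding $L_r$ norms. The Euclidean norm is $|\cdot|$, and $\mathrm{Lip}$ is the associated Lipschitz constant. A prime on a vector denotes transposition without conjugation. We write $\lesssim$ for an inequality that holds up to an absolute constant. The standard Gaussian density on $\mathbb R^K$ is $\kappa$, and $\kappa_h(x)=h^{-K}\kappa(x/h)$.

## 2 Shrinking the Density Estimator Nonlinearly

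Let $\hat g$ be the shrinkage target. For $L\ge1$, define the class of rules and their ISE by

$$
\Phi_L:=\{\phi:\mathbb R^2\to\mathbb R:\ \phi(0)=0,\ \mathrm{Lip}(\phi)\le L\},\qquad R(\phi):=\|\phi(\hat g,\hat f_n)-f\|_{2,\lambda}^2 .
$$

**Example 1** *The class $\Phi_1$ contains the linear rules $\alpha z_1+(1-\alpha)z_2$, $\alpha\in[0,1]$. It also contains $z_1\wedge z_2$, $z_1\vee z_2$, and the rules $z_1+\mathrm{sign}(z_2-z_1)(|z_2-z_1|-t)_+$, $t\geq0$, which leave the target only where the two estimators differ by more than $t$.*

We have

$$
R(\phi)=\|\phi(\hat g,\hat f_n)\|_{2,\lambda}^2-2\Lambda(\phi)+\|f\|^2_{2,\lambda},\qquad\Lambda(\phi):=\int\phi(\hat g,\hat f_n)\,dP .
$$

Let $\hat\Lambda$ be an estimator of $\Lambda$ that is linear in $\phi$. Let $\hat\alpha\in[0,1]$ be any data driven weight, for example the one in (1), and put $\bar\phi(z):=\hat\alpha z_1+(1-\hat\alpha)z_2$. For a nonrandom penalty level $\mu\ge0$, the shrunk estimator is $\tilde f_n:=\hat\phi(\hat g,\hat f_n)$, where

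$$
\hat\phi\in\arg\min_{\phi\in\Phi_L}\Big\{\|\phi(\hat g,\hat f_n)\|_{2,\lambda}^2-2\hat\Lambda(\phi)+2\mu\,\mathrm{Lip}(\phi-\bar\phi)\Big\}.\tag{2}
$$

**Proposition 1** *Let $\Delta_n:=\sup_{\phi\in\Phi_1}|\hat\Lambda(\phi)-\Lambda(\phi)|$. Any solution of (2) satisfies*

$$
R(\hat\phi)\le\inf_{\phi\in\Phi_L}R(\phi)+8L(\mu\vee\Delta_n).
$$

*If $\Delta_n\le\mu$, then $R(\hat\phi)\le R(\phi)+4\mu\,\mathrm{Lip}(\phi-\bar\phi)$ for every $\phi\in\Phi_L$.*

**Proof.** By (2) and linearity,

$$
\begin{aligned}
R(\hat\phi)-R(\phi)&\le2(\hat\Lambda-\Lambda)(\hat\phi-\phi)+2\mu\,\mathrm{Lip}(\phi-\bar\phi)-2\mu\,\mathrm{Lip}(\hat\phi-\bar\phi)\\
&\le2(\Delta_n+\mu)\,\mathrm{Lip}(\phi-\bar\phi)+2(\Delta_n-\mu)\,\mathrm{Lip}(\hat\phi-\bar\phi).
\end{aligned}
$$

Both Lipschitz constants are at most $2L$, and the two claims follow. ■

It remains to construct $\hat\Lambda$. Assume $n\ge36$ and fix a partition of $\{1,\dots,n\}$ into blocks $I_1,I_2,I_3$, each with at least $\lfloor n/3\rfloor$ elements. The construction uses a version $\check g$ of the target computed from $I_1$. All estimators are real valued and jointly measurable in their argument and the data.

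**Condition 1** *$\hat f_n(x)=n^{-1}\sum_{j=1}^n\psi_n(x,X_j)$ for a nonrandom measurable function $\psi_n$.*

**Condition 2** *$f\in L_2(\lambda)$, and $\hat f_n,\hat g\in L_2(\lambda)$ almost surely. The estimator $\check g$ depends only on $(X_j)_{j\in I_1}$.*

**Condition 3** *$\xi_n:=1+\mathbb E\|\check g\|_{2,P}^2+\mathbb E\|\hat f_n\|_{2,P}^2<\infty$.*

**Remark 1** *Condition 1 covers kernels, histograms and orthogonal series. The function $\psi_n$ need not be symmetric, positive or bounded. The target need not be parametric, and one may take $\hat g=\check g$.*

**Example 2** *For the Gaussian kernel $\psi_n(x,y)=\kappa_h(x-y)$, the inequalities of Hölder and Young give*

$$
\mathbb E\|\hat f_n\|_{2,P}^2\le\|f\|_{3,\lambda}^3+\frac{\|\kappa\|_{2,\lambda}^2\|f\|_{2,\lambda}^2}{nh^K},\qquad0\le\mathbb E\psi_n(X_1,X_2)\le\|f\|_{2,\lambda}^2 .
$$

*For a fixed $f\in L_3(\lambda)$, both quantities stay bounded if $nh^K$ stays away from zero.*

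The construction has three steps.

*Step 1: a correction factor.* For $t\in\mathbb R$, put $Z_t(x,y):=\exp\{\mathrm it\psi_n(x,y)/n\}$. Let $p:=\lfloor n/12\rfloor$. For $b\in\{1,2\}$, denote the first $3p+1$ observations of $I_b$ by $U_0$ and $(A_k,U_k,V_k)_{k\le p}$. Define

$$
\hat d(x,y)^2:=\frac14\sum_{k=1}^p\Big|Z_t(x,U_k)\overline{Z_t(x,V_k)}-Z_t(y,U_k)\overline{Z_t(y,V_k)}\Big|^2,\qquad
w_k(x):=\frac{e^{-\hat d(x,A_k)}}{\sum_{l=1}^pe^{-\hat d(x,A_l)}},
$$

and

$$
c_{b,t}(x):=Z_t(x,U_0)\sum_{k=1}^pw_k(x)\,Z_t(A_k,x)\,\overline{Z_t(A_k,U_0)} .\tag{3}
$$

*Step 2: corrected leave one out averages.* Let

$$
\hat f_{n,-j}:=\frac1n\sum_{l\ne j}\psi_n(\cdot,X_l),\qquad S_b:=\frac1n\sum_{l\in I_b}\psi_n(\cdot,X_l)\quad(b=1,2,3).
$$

For $\omega=(s,t)'$ and a function $G$, put

$$
\hat T_{b,v}(G):=\frac1{\#I_v}\sum_{j\in I_v}G(X_j)\,c_{b,t}(X_j)\exp\big\{\mathrm is\check g(X_j)+\mathrm it\hat f_{n,-j}(X_j)\big\}.
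$$

With $\check z:=(\check g,\hat f_n)'$, we estimate $M(\omega):=\int\check z\,e^{\mathrm i\omega'\check z}\,dP$ by

$$
\hat M(\omega):=\Big(\hat T_{2,3}(\check g),\ \ \hat T_{2,3}(S_1)+\hat T_{1,3}(S_2)+\hat T_{1,2}(S_3)\Big)'.\tag{4}
$$

*Step 3: Fourier inversion.* A rule $\phi(z)$ is close to the combination $z'a_\phi(z)$ with variable weights

$$
a_\phi(z):=\frac{(1-|z|/n)_+}{|z|^2+n^{-2}}\,\phi(z)\,z .
$$

Let $\beta_\phi(\omega):=(2\pi)^{-2}\int_{\mathbb R^2}a_\phi(z)e^{-\mathrm i\omega'z}dz$ and define

$$
\hat\Lambda(\phi):=\mathrm{Re}\int_{\mathbb R^2}\beta_\phi(\omega)'\hat M(\omega)\,e^{-|\omega|^2/(2n^4)}\,d\omega .\tag{5}
$$

**Remark 2** *Setting $c_{b,t}=1$ gives leave one out averages, and setting $c_{b,t}(x)=Z_t(x,x)$ gives resubstitution. The factor (3) puts back the effect that the deleted observation has on points that resemble it at frequency $t$. It plays a role similar to the switch between Good–Turing and empirical frequencies in Orlitsky and Suresh (2015).*

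**Remark 3** *With (5), problem (2) is convex and has a solution. Indeed, $\Phi_L$ is compact under locally uniform convergence, the first two terms of (2) are continuous by dominated convergence, and the penalty is lower semicontinuous. We take any measurable solution.*

The error is measured by

$$
r_n:=\sqrt{\frac{\xi_n}{n}}\,\ln^2n+\frac{\xi_n}{n}+\mathbb E\|\hat g-\check g\|_{1,P}.
$$

**Theorem 1** *There is an absolute constant $C$ such that, under Conditions 1, 2 and 3, the following holds for all $n\ge36$, $K\ge1$, $L\ge1$, $\mu\ge0$ and every weight $\hat\alpha$. We have $\mathbb E\Delta_n\le Cr_n$ and*

$$
\mathbb E\Big[\|\tilde f_n-f\|_{2,\lambda}^2-\inf_{\phi\in\Phi_L}\|\phi(\hat g,\hat f_n)-f\|_{2,\lambda}^2\Big]\le8L(\mu+Cr_n).\tag{6}
$$

*If $\mu>0$, then with probability at least $1-Cr_n/\mu$,*

$$
\begin{aligned}
\|\tilde f_n-f\|_{2,\lambda}^2&\le\inf_{\phi\in\Phi_L}\Big\{\|\phi(\hat g,\hat f_n)-f\|_{2,\lambda}^2+4\mu\,\mathrm{Lip}(\phi-\bar\phi)\Big\}\\
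&\le\|\hat\alpha\hat g+(1-\hat\alpha)\hat f_n-f\|_{2,\lambda}^2 .
\end{aligned}\tag{7}
$$

The infimum in (6) is inside the expectation, and the quantity in brackets is nonnegative.

For the comparison with (1), recall that

$$
\zeta_n=1+\mathrm{Var}\big(\mathbb E[\psi_n(X_1,X_2)|X_1]\big)+\mathrm{Var}\big(\mathbb E[\psi_n(X_1,X_2)|X_2]\big)+\frac{\mathrm{Var}(\psi_n(X_1,X_2))}{nq},
$$

where $q\in(0,1)$ is the fraction of the sample left out in computing Sancetta's weight.

**Corollary 1** *Let Conditions 1 and 2 hold with $\hat g=g_{\hat\theta}$ and $\check g=g_{\check\theta}$, where $|\hat\theta-\theta_0|+|\check\theta-\theta_0|=O_p(n^{-1/2})$. Suppose that $\theta\mapsto g_\theta(x)$ is continuously differentiable on a fixed open ball $B_0$ centred at $\theta_0$, and that*

$$
\sup_{\theta\in B_0}\big(\|g_\theta\|_{2,P}+\|\nabla_\theta g_\theta\|_{1,P}\big)=O(1),\qquad\mathbb E\psi_n(X_1,X_2)=O(1),\qquad\zeta_n=O(n).
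$$

*Then, with $\epsilon_n:=\sqrt{\zeta_n/n}\,\ln^2n$,*

$$
\|\tilde f_n-f\|_{2,\lambda}^2\le\inf_{\phi\in\Phi_L}\|\phi(g_{\hat\theta},\hat f_n)-f\|_{2,\lambda}^2+8L\big(\mu+O_p(\epsilon_n)\big).
$$

*If $\mu/\epsilon_n\to\infty$, then (7) holds with probability tending to one.*

**Remark 4** *The root-$n$ rate and the moment bounds on $g_\theta$ are part of Conditions 1 and 2 of Sancetta (2013). The bound on $\mathbb E\psi_n(X_1,X_2)$ is additional. It holds for any fixed integrable kernel and for orthogonal projections when $\|f\|_{2,\lambda}$ is bounded. The condition $\zeta_n=O(n)$ holds whenever the remainder in (1) is bounded. The dimension and the density may depend on $n$, provided the stated bounds are uniform.*

## 3 Discussion

With $\mu=0$, inequality (6) requires no knowledge of $\xi_n$. Inequality (7) requires an upper bound on the order of $r_n$. If $\xi_n=O(1)$ and $\mathbb E\|\hat g-\check g\|_{1,P}=O(n^{-1/2})$, the choice $\mu=n^{-1/2}\ln^3n$ serves both purposes. For fixed $L$ and $K\ge5$, the remainder is then of smaller order than $n^{-4/(4+K)}$, the usual ISE rate of an optimally tuned Gaussian kernel estimator. The results of this section are proved in Section 6.

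### 3.1 The Gain over Linear Shrinkage

The difference between the two benchmarks can decide whether the shrunk estimator is consistent.

**Proposition 2** *Let $K$ be fixed and let $f$ be the uniform density on $[0,1]^K$. Let $\hat f_n$ be the Gaussian kernel estimator with $nh^K\to\gamma\in(0,\infty)$, and let $\hat g=\check g=g$ be a fixed bounded density with $B:=\|g-f\|_{2,\lambda}^2>0$. Put $V:=(4\pi)^{-K/2}/\gamma$, $L=\ln n$ and $\mu=n^{-1/2}\ln^3n$. Then, in probability,*

$$
\min_{\alpha\in[0,1]}\|\alpha g+(1-\alpha)\hat f_n-f\|_{2,\lambda}^2\to\frac{BV}{B+V}>0,\qquad\|\tilde f_n-f\|_{2,\lambda}^2\to0 .
$$

In particular, no method of choosing a linear weight can satisfy (6).

### 3.2 Optimality of the Remainder

The power of $n$ in (6) cannot be improved, even for a Gaussian kernel and a Gaussian target.

**Theorem 2** *Let $K=2$, $\psi_n(x,y)=\kappa_{1/2}(x-y)$ and $\hat g=\check g=g:=\kappa(\cdot-(1,0)')$. There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$, $L\ge2$ and every estimator $f_n^*$,*

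$$
\sup_f\ \mathbb E\Big[\|f_n^*-f\|_{2,\lambda}^2-\inf_{\phi\in\Phi_L}\|\phi(g,\hat f_n)-f\|_{2,\lambda}^2\Big]\ge c_0n^{-1/2},
$$

*where the supremum is over densities $f\le2\kappa$.*

Here $g$ and $\hat f_n$ are bounded by one, so $\xi_n\le3$. For fixed $L\geq2$, the upper and lower bounds differ by a factor of order $\ln^2n$.

### 3.3 The Leave One Out Criterion

Without a correction, the bound on $\Delta_n$ in Theorem 1 fails.

**Proposition 3** *Let $n=4k^3$. Divide $[0,1]^2$ into $k^2$ equal squares indexed by $(i,j)$, and let $\hat f_n$ be the histogram on this partition. Put $u_i:=1/2+(i-1/2)/k$. On square $(i,j)$, let $\hat g=\check g=u_i$ and $f=u_j$, with all functions zero outside $[0,1]^2$. Then $\xi_n=O(1)$ and, for large $k$,*

$$
\mathbb E\sup_{\phi\in\Phi_1}\Big|\frac1n\sum_{l=1}^n\phi\big(\hat g(X_l),\hat f_{n,-l}(X_l)\big)-\Lambda(\phi)\Big|\gtrsim n^{-1/3}.
$$

This concerns the uniform accuracy of the criterion. It is not a lower bound for the ISE of its minimiser.

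## 4 Further Remarks

The proofs use only that $\bar\phi\in\Phi_L$. Any data driven rule in $\Phi_L$ can therefore serve as the starting point in (2), and (7) then holds with the ISE of that rule on the last line. The estimator $\tilde f_n$ need not be a density. Taking its positive part cannot increase the ISE.

Several questions remain open. The exact power of the logarithm is not determined. Condition 1 excludes a bandwidth chosen from the same sample. Finally, the absolute constants have not been optimised, and no claim is made about numerical performance in small samples.

## 5 Proof of Theorem 1

In Lemmata 1 and 2, fix $t$ and $b$, and write $Z=Z_t$ and $c=c_{b,t}$. Note that $|Z|=1$ and $|c|\le1$. Define

$$
\rho(x,y):=\int Z(x,u)\overline{Z(y,u)}\,dP(u),\qquad d(x,y)^2:=\frac p2\big(1-|\rho(x,y)|^2\big).
$$

Expanding the square gives

$$
\iint\big|Z(x,u)\overline{Z(x,v)}-Z(y,u)\overline{Z(y,v)}\big|^2dP(u)\,dP(v)=\frac{4d(x,y)^2}{p}.\tag{8}
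$$

Hence $d$ is a pseudometric, $d^2\le p/2$, and $\mathbb E\hat d(x,y)^2=d(x,y)^2$. Let $w_k^0$ be defined as $w_k$, with $d$ in place of $\hat d$.

We first compare the weights at two points. The last step of the proof is the usual stability argument for exponential weights, as in McSherry and Talwar (2007).

**Lemma 1** *For all $x$, $y$ and $k$,*

$$
\mathbb E[w_k(x)\,|\,U_0,A_1,\dots,A_p]\le e^{9+2d(x,y)}w_k^0(y).
$$

**Proof.** Fix any two points and omit them from the notation. The variable $Q:=\hat d^2$ is a sum of independent variables in $[0,1]$. Hence $\mathbb Ee^{uQ}\le\exp\{d^2(e^u-1)\}$ for all real $u$.

If $d\ge1$, then $|\hat d-d|\le|Q-d^2|/d$. Take $u=\pm2/d$ and use $e^u-1-u\le2u^2$ for $|u|\le2$. This gives $\mathbb Ee^{2|\hat d-d|}\le2e^8$. If $d<1$, then $|\hat d-d|\le1+Q$, so that $\mathbb Ee^{2|\hat d-d|}\le\exp\{1+e^2\}$. In both cases,

$$
\mathbb Ee^{2|\hat d-d|}\le e^9.\tag{9}
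$$

Now put $\delta_l:=\hat d(x,A_l)-d(x,A_l)$. By Jensen's inequality,

$$
w_k(x)=\frac{w_k^0(x)e^{-\delta_k}}{\sum_lw_l^0(x)e^{-\delta_l}}\le w_k^0(x)\sum_lw_l^0(x)e^{\delta_l-\delta_k}.
$$

The function $\hat d$ is independent of $(U_0,A_1,\dots,A_p)$. By (9) and the Cauchy–Schwarz inequality, the conditional expectation of the right hand side is at most $e^9w_k^0(x)$. Finally, the triangle inequality applied to the numerator and the denominator gives $w_k^0(x)\le e^{2d(x,y)}w_k^0(y)$. ■

The next lemma states the property for which the factor (3) is designed.

**Lemma 2** *Let $\varepsilon(x,y):=c(x)-\rho(x,y)Z(y,x)$. For every $y$,*

$$
J(y):=\mathbb E\int e^{-d(x,y)^2}|\varepsilon(x,y)|^2\,dP(x)\lesssim\frac{\ln^2p}{p}.
$$

**Proof.** Let $\pi_y:=P\{x:d(x,y)^2\le\ln p\}$. Since $|\varepsilon|\le2$, we have $J(y)\le4(\pi_y+1/p)$. We may therefore assume that $\pi_y>(\ln p)/p$.

Put $W(y,x):=Z(y,x)\overline{Z(y,U_0)}$. By (3),

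$$
\begin{aligned}
\varepsilon(x,y)={}&Z(x,U_0)\sum_kw_k(x)\big[W(A_k,x)-W(y,x)\big]\\
&+\big[Z(x,U_0)\overline{Z(y,U_0)}-\rho(x,y)\big]Z(y,x).
\end{aligned}
$$

The second term has mean square $1-|\rho(x,y)|^2=2d(x,y)^2/p$. Using convexity for the first term, and $d^2e^{-d^2}\le1$ for the second, we obtain

$$
J(y)\le\frac4p+2\,\mathbb E\int e^{-d(x,y)^2}\sum_kw_k(x)\,|W(A_k,x)-W(y,x)|^2\,dP(x).
$$

Condition on $(U_0,A_1,\dots,A_p)$, apply Lemma 1, and use $e^{2d-d^2}\le e$. The resulting weights $w_k^0(y)$ depend neither on $x$ nor on $U_0$. We can thus integrate over these two variables by (8). With $d_k:=d(y,A_k)$, this gives

$$
J(y)\le\frac4p+\frac{8e^{10}}p\,\mathbb E\sum_kw_k^0(y)\,d_k^2 .\tag{10}
$$

Let $D:=\min_kd_k$, so that $w_k^0(y)\le e^{-(d_k-D)}$. For $u>2\ln p$ we have $u^2e^{-u}\le u^2e^{-u/2}/p\le3/p$. Splitting the sum according to whether $d_k-D\le2\ln p$,

$$
\sum_kw_k^0(y)d_k^2\le2D^2+2\sum_kw_k^0(y)(d_k-D)^2\le2D^2+8\ln^2p+6 .
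$$

Moreover, $\Pr(D^2>\ln p)=(1-\pi_y)^p\le1/p$ and $D^2\le p/2$. Hence $\mathbb ED^2\le\ln p+1/2$. Substituting in (10) and recalling that $p\ge3$ completes the proof. ■

We now bound the error of (4) at a single frequency. Expanding the second moment of a leave one out error over pairs of observations is the method of Rogers and Wagner (1978) and Devroye and Wagner (1979). For complex exponentials, the expansion factorises.

**Lemma 3** *For every $\omega\in\mathbb R^2$, $\ \mathbb E|\hat M(\omega)-M(\omega)|^2\lesssim\xi_nn^{-1}\ln^2n$.*

**Proof.** Consider one of the four terms $\hat T=\hat T_{b,v}(G)$ in (4). In each of them, $v\notin\{1,b\}$, and $G$ depends only on the block that is neither $I_b$ nor $I_v$. Let $Y_1,\dots,Y_N$ be the observations in $I_v$, and put

$$
H:=G\exp\{\mathrm is\check g+\mathrm it(\hat f_n-S_v)\}.
$$

Then $(H,c)$ is independent of $(Y_1,\dots,Y_N)$, and $|H|=|G|$ is independent of $c$. Define

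$$
T:=\int Ge^{\mathrm i\omega'\check z}dP=\int H(x)\prod_{l=1}^NZ(x,Y_l)\,dP(x),\qquad T_j:=H(Y_j)c(Y_j)\prod_{l\ne j}Z(Y_j,Y_l),
$$

so that $\hat T=N^{-1}\sum_jT_j$. Let $\mathbb E_v$ denote expectation over $Y_1,\dots,Y_N$. By exchangeability,

$$
\mathbb E_v|\hat T-T|^2\le\frac4N\|G\|_{2,P}^2+\big|\mathbb E_v(T_1-T)\overline{(T_2-T)}\big|.\tag{11}
$$

Write $\rho=\rho(x,y)$. The expectations of $T_1\overline{T_2}$, $T_1\overline T$, $T\overline{T_2}$ and $T\overline T$ are the integrals with respect to $P\otimes P$ of $H(x)\overline{H(y)}\rho^{N-2}$ multiplied, respectively, by

$$
c(x)\overline{c(y)}Z(x,y)\overline{Z(y,x)},\qquad c(x)\overline{Z(y,x)}\,\rho,\qquad\overline{c(y)}Z(x,y)\,\rho,\qquad\rho^2 .
$$

Therefore the last expectation in (11) equals

$$
\iint H(x)\overline{H(y)}\,\rho^{N-2}\big[c(x)\overline{Z(y,x)}-\rho\big]\big[\overline{c(y)}Z(x,y)-\rho\big]\,dP(x)\,dP(y).
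$$

Since $\rho(y,x)=\overline{\rho(x,y)}$, the two brackets have moduli $|\varepsilon(x,y)|$ and $|\varepsilon(y,x)|$. Since $N-2\ge p$,

$$
|\rho|^{N-2}\le\big(1-2d(x,y)^2/p\big)^{p/2}\le e^{-d(x,y)^2}.
$$

Also,

$$
2|G(x)G(y)\varepsilon(x,y)\varepsilon(y,x)|\le G(y)^2|\varepsilon(x,y)|^2+G(x)^2|\varepsilon(y,x)|^2 .
$$

By the symmetry of $d$, the last term of (11) is thus at most

$$
\int G(y)^2\int e^{-d(x,y)^2}|\varepsilon(x,y)|^2\,dP(x)\,dP(y).
$$

The functions $G$ and $\varepsilon$ are independent, so Lemma 2 yields $\mathbb E|\hat T-T|^2\lesssim n^{-1}\ln^2n\ \mathbb E\|G\|_{2,P}^2$.

It remains to note that $\mathbb E\|G\|_{2,P}^2\le\xi_n$. This is immediate for $G=\check g$. For $G=S_1,S_2,S_3$, both the squared mean and the variance of $G(x)$ are at most those of $\hat f_n(x)$. As $\hat f_n=S_1+S_2+S_3$, the result follows. ■

Next, we pass from single frequencies to all Lipschitz rules. The use of Gaussian smoothing and Parseval's identity follows the proof of the optimal matching theorem by Bobkov and Ledoux (2021). Applying it to $a_\phi$ rather than $\phi$ allows unbounded estimators with only two moments.

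**Lemma 4** *Let $\check\Delta_n:=\sup_{\phi\in\Phi_1}|\hat\Lambda(\phi)-\int\phi(\check z)\,dP|$. Then*

$$
\mathbb E\check\Delta_n\lesssim\sqrt{\xi_n/n}\,\ln^2n+\xi_n/n .
$$

**Proof.** Fix $\phi\in\Phi_1$ and write $a=a_\phi$, $\beta=\beta_\phi$. We have $|\phi(z)|\le|z|$, and $|\nabla\phi|\le1$ almost everywhere. Hence $a$ is Lipschitz, $|a|\le1$, and $a$ vanishes for $|z|\ge n$. By the product rule, each coordinate of $a$ satisfies

$$
|\nabla a_l(z)|\le4(|z|^2+n^{-2})^{-1/2}+n^{-1}\quad\text{almost everywhere}.
$$

Consequently $\mathrm{Lip}(a_l)\le5n$ and, by Parseval's identity,

$$
\int(|\omega|^2+n^{-2})|\beta(\omega)|^2d\omega=\frac1{(2\pi)^2}\sum_{l=1}^2\int_{|z|<n}\big(|\nabla a_l|^2+n^{-2}a_l^2\big)\,dz\lesssim\ln n .\tag{12}
$$

Let $a^*$ be the convolution of $a$ with the centred Gaussian law on $\mathbb R^2$ whose coordinates are independent with variance $n^{-4}$. Then $|a^*-a|\lesssim1/n$ and

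$$
a^*(z)=\int\beta(\omega)e^{\mathrm i\omega'z}e^{-|\omega|^2/(2n^4)}d\omega .
$$

The definition of $a$ gives

$$
|\phi(z)-z'a(z)|\le|z|\Big(\frac{|z|}n+\frac{n^{-2}}{|z|^2+n^{-2}}\Big)\le\frac{|z|^2+1}{n}.
$$

It follows that

$$
|\phi(z)-z'a^*(z)|\lesssim(1+|z|^2)/n.\tag{13}
$$

By Fubini's theorem, the real number $\int\check z'a^*(\check z)\,dP$ equals (5) with $M$ in place of $\hat M$. By (12), (13) and the Cauchy–Schwarz inequality,

$$
\check\Delta_n\lesssim\Gamma_n\sqrt{\ln n}+\frac1n\int(1+|\check z|^2)\,dP,\qquad
\Gamma_n^2:=\int|\hat M(\omega)-M(\omega)|^2\,\frac{e^{-|\omega|^2/n^4}}{|\omega|^2+n^{-2}}\,d\omega .
$$

The second term in the bound has expectation $\xi_n/n$. The weight in $\Gamma_n^2$ has integral at most $\pi\{1+\ln(1+n^6)\}$. Hence Lemma 3 gives $\mathbb E\Gamma_n^2\lesssim\xi_nn^{-1}\ln^3n$, and the result follows. ■

**Proof of Theorem 1.** For $\phi\in\Phi_1$, we have $|\phi(\hat g,\hat f_n)-\phi(\check g,\hat f_n)|\le|\hat g-\check g|$. Thus

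$$
\Delta_n\le\check\Delta_n+\|\hat g-\check g\|_{1,P},\tag{14}
$$

and Lemma 4 gives $\mathbb E\Delta_n\le Cr_n$. The first part of Proposition 1 gives (6). By Markov's inequality, $\Delta_n\le\mu$ with probability at least $1-Cr_n/\mu$. On this event, the second part of Proposition 1 gives the first inequality in (7). The choice $\phi=\bar\phi$ gives the second. ■

**Proof of Corollary 1.** With probability tending to one, both $\hat\theta$ and $\check\theta$ lie in $B_0$. On this event, integration along the segment joining them gives

$$
\|g_{\hat\theta}-g_{\check\theta}\|_{1,P}\le|\hat\theta-\check\theta|\sup_{\theta\in B_0}\|\nabla_\theta g_\theta\|_{1,P}=O_p(n^{-1/2}).
$$

On the same event, $\check\Delta_n$ is unchanged if $\check g$ is replaced by $g_{\check\theta}1\{\check\theta\in B_0\}$. This function depends only on $I_1$ and has bounded $L_2(P)$ norm. Moreover,

$$
\mathbb E\|\hat f_n\|_{2,P}^2\le\mathbb E\big(\mathbb E[\psi_n(X_1,X_2)|X_1]\big)^2+\frac{\mathrm{Var}(\psi_n(X_1,X_2))}n\le\big(\mathbb E\psi_n(X_1,X_2)\big)^2+\zeta_n .
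$$

After the replacement, $\xi_n=O(\zeta_n)=O(n)$. Lemma 4 and (14) give $\Delta_n=O_p(\epsilon_n)$, and Proposition 1 gives both claims. ■

## 6 Proofs of the Results in Section 3

**Proof of Proposition 2.** We have $\|\hat f_n\|_{2,\lambda}^2=n^{-2}\sum_{j,l}\kappa_{\sqrt2h}(X_j-X_l)$. The diagonal terms contribute $(4\pi)^{-K/2}/(nh^K)\to V$. The other terms contribute $1-1/n$ times a U-statistic. Its mean is $\|\kappa_h*f\|_{2,\lambda}^2\to\|f\|_{2,\lambda}^2$, and its variance is $O(n^{-1}+n^{-2}h^{-K})$ because $f$ is bounded.

For bounded $u\in L_2(\lambda)$, the variable $\int\hat f_nu\,d\lambda=n^{-1}\sum_j(\kappa_h*u)(X_j)$ has variance $O(1/n)$, and its mean tends to $\int fu\,d\lambda$. Hence $\|\hat f_n-f\|_{2,\lambda}^2\to V$ and $\int(\hat f_n-f)(g-f)\,d\lambda\to0$ in probability. The ISE of the linear mixture therefore converges to $\alpha^2B+(1-\alpha)^2V$, uniformly in $\alpha\in[0,1]$. The minimum of this limit is $BV/(B+V)$.

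For the second claim, take $\phi(z):=1\wedge L|z_2|$, which belongs to $\Phi_L$. Fix $r>0$ and let $\nu_K$ be the volume of the unit ball. For large $n$ and every $x$ in the cube, the ball of radius $rh$ around $x$ has probability at least $2^{-K}\nu_Kr^Kh^K$. If this ball contains an observation, then, for large $n$,

$$
\hat f_n(x)\ge\frac{(2\pi)^{-K/2}e^{-r^2/2}}{nh^K}\ge\frac1L,
$$

so that $\phi(g(x),\hat f_n(x))=1=f(x)$.

Outside the cube, $\phi(g,\hat f_n)^2\le L\hat f_n$. The expected mass of $\hat f_n$ there is at most $Kh$, since each coordinate of a draw from $\kappa_h*f$ falls outside $[0,1]$ with probability at most $h$. As $Lh\to0$,

$$
\limsup_n\mathbb ER(\phi)\le\exp\{-\gamma2^{-K}\nu_Kr^K\}.
$$

Since $r$ is arbitrary, $\mathbb ER(\phi)\to0$. By Example 2, $\xi_n=O(1)$, so the right hand side of (6) tends to zero. ■

**Proof of Theorem 2.** We use Assouad's method (e.g. Tsybakov, 2009, Chapter 2). Put $\tau:=5/4$ and

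$$
v_0(x):=(\kappa_{1/2}*\kappa)(x)=\frac{e^{-|x|^2/(2\tau)}}{2\pi\tau},\qquad\phi_0(z):=\frac{(1\wedge2\pi\tau|z_2|)^\tau}{2\pi}.
$$

Then $\phi_0(g,v_0)=\kappa$ and $\mathrm{Lip}(\phi_0)=\tau^2<2$.

Fix a smooth function $\chi$ with compact support in $(0,1)^2$, such that $\int\chi=0$ and $\int\chi^2=1$. Let $k:=\lceil n^{1/4}\rceil$. Divide $Q:=[0,1]\times[1,2]$ into $k^2$ equal squares with lower left corners $y_j$. For a small absolute constant $\delta>0$ and $\sigma\in\{-1,1\}^{k^2}$, define

$$
\chi_j(x):=\frac\delta k\,\chi\big(k\{(x_1,|x_2|)'-y_j\}\big),\qquad f_\sigma:=\kappa+\sum_j\sigma_j\chi_j .
$$

The $\chi_j$ have disjoint supports and $\|\chi_j\|_{2,\lambda}^2=2\delta^2k^{-4}$. For $\delta$ small enough, $f_\sigma$ is a density with $\kappa/2\le f_\sigma\le2\kappa$.

We first bound the benchmark. The map $z_0:=(g,v_0)'$ is a smooth function of $(x_1,|x|^2)$ with a smooth inverse. It is therefore a diffeomorphism of $\{x_2>0\}$ onto an open set $O\subset(0,\infty)^2$, and $z_0(x)\notin O$ when $x_2=0$. Define $\eta_\sigma:=(f_\sigma-\kappa)\circ z_0^{-1}$ on $O$, and $\eta_\sigma:=0$ elsewhere. This function is smooth, is supported in the fixed compact set $z_0(Q)$, and has gradient $\lesssim\delta$. For $\delta$ small enough, $\phi_\sigma:=\phi_0+\eta_\sigma$ belongs to $\Phi_2$. By symmetry in $x_2$, we have $\phi_\sigma(g,v_0)=f_\sigma$ everywhere. Under $f_\sigma$,

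$$
\mathbb ER(\phi_\sigma)\le4\,\mathbb E\|\hat f_n-v_0\|_{2,\lambda}^2\le\frac{4\|\kappa_{1/2}\|_{2,\lambda}^2}n+4\|\kappa_{1/2}*(f_\sigma-\kappa)\|_{2,\lambda}^2 .
$$

The function $f_\sigma-\kappa$ is a sum of $2k^2$ bumps. Each has integral zero, $L_1$ norm $\lesssim k^{-3}$ and support of diameter $\lesssim k^{-1}$. Since $\|\kappa_{1/2}(\cdot-x)-\kappa_{1/2}(\cdot-y)\|_{2,\lambda}\lesssim|x-y|$, the convolution of each bump with $\kappa_{1/2}$ has $L_2$ norm $\lesssim k^{-4}$. Hence

$$
\mathbb E\inf_{\phi\in\Phi_L}R(\phi)\lesssim n^{-1}+k^{-4}\lesssim n^{-1}.\tag{15}
$$

Now let $\sigma$ and $\tilde\sigma$ differ in one coordinate. The chi-square divergence between $f_\sigma$ and $f_{\tilde\sigma}$ is $\lesssim\delta^2k^{-4}\le\delta^2/n$. The Kullback–Leibler divergence between the laws of the two samples is then $\lesssim\delta^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for $\delta$ small enough.

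Given $f_n^*$, estimate $\sigma_j$ by the sign of $\int(f_n^*-\kappa)\chi_j\,d\lambda$, breaking ties arbitrarily. When $\sigma$ is uniformly distributed, this estimate is wrong with probability at least $1/4$. A wrong sign implies an ISE of at least $\|\chi_j\|_{2,\lambda}^2$ on the support of $\chi_j$. Therefore

$$
\max_\sigma\mathbb E\|f_n^*-f_\sigma\|_{2,\lambda}^2\ge\frac{k^2}4\cdot\frac{2\delta^2}{k^4}\gtrsim n^{-1/2}.
$$

Subtracting (15) gives the result. ■

**Proof of Proposition 3.** Let $N_{ij}$ be the count in square $(i,j)$, where $\hat f_n=N_{ij}/(4k)$. The mean and the variance of each count are at most $6k$, so $\xi_n=O(1)$. Let $\phi$ be the distance to the set consisting of the origin and all points $(u_i,N_{ij}/(4k))'$. Then $\phi\in\Phi_1$ and $\Lambda(\phi)=0$.

Condition on $X_1$ lying in square $(i,j)$ and on $N_{ij}=r+1$. By Chebyshev's inequality, $r\le8k$ with probability tending to one, and we restrict attention to this case. We have

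$$
\phi\big(\hat g(X_1),\hat f_{n,-1}(X_1)\big)=\phi\big(u_i,r/(4k)\big)\ge1/(4k)
$$

unless $N_{il}=r$ for some $l\ne j$.

Conditionally, these $N_{il}$ are binomial with $n-r-1$ trials, and their success probabilities are at least $k^{-3}=4/n$ apart. As a function of the success probability, the binomial mass at $r$ is unimodal with integral $1/(n-r)$. Between two consecutive success probabilities, it is at least the smaller of its two endpoint values. Hence, conditionally,

$$
\sum_{l\ne j}\Pr(N_{il}=r)\le\frac n{4(n-r)}+\max_{l\ne j}\Pr(N_{il}=r)=\frac14+o(1).
$$

The maximum tends to zero uniformly because the binomial variances are of order $k$. Since $\phi\ge0$, exchangeability shows that the expected leave one out average of $\phi$ is at least $(3/4-o(1))/(4k)$. This is of order $n^{-1/3}$. ■
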